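# Sharp edge privacy of the flipped bi-degree sequence and inference in the $p_0$ model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Yan and Jiang (2025) flip each entry of a directed network with probability $q=1/(1+e^{\epsilon})$ and fit the $p_0$ model to the flipped bi-degree sequence. They assign the estimator the privacy level $\epsilon$ of the whole flipped graph. We ask how private the flipped bi-degree sequence itself is, and find sharp asymptotics for its privacy profile whenever $nq\to\infty$. Although out-degrees and in-degrees reuse the same noise, the profile for every pair of neighboring graphs matches, in the Gaussian range, that of the Gaussian mechanism with equal variance. Beyond that range we obtain the exact worst-case exponent. In particular, the least flipping probability giving $(\eta,\delta)$-edge differential privacy is $(1+o(1))\log(1/\delta)/\{nJ(\eta)\}$, where the explicit function $J$ has a phase transition at $\eta=2$. With this calibration and polynomially small $\delta$, the edge-flipping estimator is asymptotically equivalent to the nonprivate maximum likelihood estimator, even in sparse networks.

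## 1 Introduction

The degrees of a network are among its most useful summaries, and they can disclose individual relationships. Two methods of protecting them are common. Output perturbation adds noise to the true degrees [Karwa and Slavković (2016), Yan (2021)]. Input perturbation flips the entries of the adjacency matrix before anything is computed [Karwa et al. (2017), Chang et al. (2024)].

Sun et al. (2025) compared the two methods in the $p_0$ model at a common budget $\epsilon$. Flipping always gives a graphical sequence, but its estimator has a larger asymptotic variance than the maximum likelihood estimator (MLE). The budget of the flipping method, however, pays for all $n(n-1)$ flipped entries, while its estimator reads only $2n$ sums. This raises the question of how much those sums reveal.

For a single sum, this is privacy amplification by shuffling [Cheu et al. (2019), Erlingsson et al. (2019), Feldman et al. (2021)], and sharp results are available. Shvets (2026a) derived the Gaussian form of the privacy profile for a fixed randomizer. Takagi and Liew (2026) studied moderate deviations, and Shvets (2026b) found the worst-case exponent in the Poisson limit. The closest work on networks is Cohen-Addad et al. (2026). They showed that flipping probability $96\log(2/\delta)/(\ell\eta^2)$ gives $(\eta,\delta)$-privacy for degree counts over edge-disjoint stars with at least $\ell$ leaves. Their framework, which they also apply to degree release, lets each flipped entry contribute to one count only.

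In the bi-degree sequence every flipped entry contributes to two counts. Composition theorems do not apply, because the two halves of the sequence share their noise. Together the halves can reveal far more than either alone, since many binary matrices are determined by their row and column sums. Enumeration results give ratios of probabilities of adjacent degree sequences for near-regular sequences [Liebenau and Wormald (2023)] and for dense ones [Barvinok and Hartigan (2013)]. Privacy requires such ratios for an arbitrary input graph, with very sparse noise, and in exponentially rare events. We are not aware of earlier sharp results in this setting.

We obtain three results.

(1) For every pair of neighboring graphs, we give two-sided bounds showing that the flipped bi-degree sequence behaves like the Gaussian mechanism with the same variance. For fixed $\epsilon$ and polynomially small $\delta$, the privacy level drops from $\epsilon$ to order $(\log n/n)^{1/2}$, with an exact constant.

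(2) We find the exact exponential rate of the worst-case $\delta$, and hence the least flipping probability that meets a given privacy target. Both results require only that the expected number of flips per node diverge, and this condition is necessary.

(3) At that flipping probability, the estimator of Sun et al. (2025) has the same limiting distribution as the nonprivate MLE, provided the expected degrees are comparable and of larger order than $\log^2 n$.

Section 2 fixes notation and Section 3 describes the release. Section 4 states the privacy theorems. Section 5 treats estimation, Section 6 evaluates the constants, and Section 7 discusses limitations. The theorems are proved in the Supplementary Material after the references.

## 2 Preliminaries

### 2.1 Approximate edge differential privacy

Let $A=(a_{i,j})$ be the adjacency matrix of a loopless directed graph on $n$ nodes. Its bi-degree sequence is $\boldsymbol d=(d_1^+,\dots,d_n^+,d_1^-,\dots,d_n^-)$, where $d_i^+$ and $d_j^-$ are the row and column sums. Two graphs are neighbors if they differ in one entry. For distributions $P$ and $Q$, put
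$$H_\eta(P\|Q)=\sup_S\{P(S)-e^\eta Q(S)\}.$$

**Definition 1** (Privacy profile; Balle et al., 2018). Let $P_0,P_1$ be the output distributions of a mechanism on neighbors $A^0,A^1$. The profile of this pair is
$$\delta(\eta;A^0,A^1)=\max\{H_\eta(P_0\|P_1),H_\eta(P_1\|P_0)\}.$$
Its maximum over all neighboring pairs is $\delta_n(\eta)$. The mechanism is $(\eta,\delta)$-edge differentially private (DP) if $\delta_n(\eta)\le\delta$.

We reserve $\epsilon$ for the local budget of one flip and $\eta$ for the privacy level of the output. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

### 2.2 $p_0$ model

In the $p_0$ model the entries $a_{i,j}$, $i\ne j$, are independent, with
$$\mathbb P(a_{i,j}=1)=\frac{e^{\alpha_i+\beta_j}}{1+e^{\alpha_i+\beta_j}}.$$
We write $\boldsymbol\theta=(\boldsymbol\alpha,\boldsymbol\beta)$ and impose $\beta_n=0$ [Yan et al. (2016)]. The MLE $\widehat{\boldsymbol\theta}_{mle}$ solves $\mathbb E_{\boldsymbol\theta}\boldsymbol d=\boldsymbol d$. The model is used only for estimation. The privacy results hold for arbitrary fixed graphs.

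## 3 Edge-flipping algorithm to release the bi-degree sequence

For $\epsilon>0$, put $p=1/(1+e^{-\epsilon})$, $q=1-p$ and
$$\tau=p-q,\qquad m=n-2,\qquad \lambda=mpq,\qquad \mu=\tau\sqrt{2/\lambda}=2\sinh(\epsilon/2)\sqrt{2/m}.$$
Note that $mq/2\le\lambda\le mq$.

**Algorithm 1.**

1. Independently for all $k\ne l$, set $a'_{k,l}=a_{k,l}$ with probability $p$ and $a'_{k,l}=1-a_{k,l}$ otherwise.
2. Release the bi-degree sequence $\boldsymbol d'$ of $A'=(a'_{k,l})$, and discard $A'$.

From now on all profiles refer to this algorithm. Its guarantees extend to anything generated from $\boldsymbol d'$ alone, such as a uniformly random graph with that bi-degree sequence. In particular, they cover the estimator $\widehat{\boldsymbol\theta}_{in}$ of Sun et al. (2025), whose moment equations can be written as
$$\mathbb E_{\boldsymbol\theta}\boldsymbol d=\tilde{\boldsymbol d},\qquad \tilde{\boldsymbol d}=\{\boldsymbol d'-(n-1)q\mathbf 1\}/\tau. \tag{1}$$
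Against a party who sees $A'$, only the local budget $\epsilon$ applies. No party needs to see it: $\boldsymbol d'$ is a sum of vectors that the nodes compute locally, so it can be formed by secure aggregation [Bonawitz et al. (2017)].

Fix neighbors with $a^0_{i,j}=0$ and $a^1_{i,j}=1$. Let $\Delta_{kl}\in\mathbb Z^{2n}$ have ones at the out-degree of $k$ and the in-degree of $l$, and zeros elsewhere; we allow $k=l$. Let $D$ be the bi-degree sequence of $A'$ with the entry $(i,j)$ set to zero. Denote the laws of $D$ and $D+\Delta_{ij}$ by $Q_0$ and $Q_1$, and put $H(t)=H_t(Q_0\|Q_1)$.

**Lemma 1.** *For $0\le\eta<\epsilon$, define $t=t(\eta)$ by $\tanh(\eta/2)=\tau\tanh(t/2)$. Then*
$$H_\eta(P_0\|P_1)=\frac{\tau}{p+qe^t}\,H(t), \tag{2}$$
*and*
$$\delta_n(\eta)\ge (p-qe^\eta)e^{-4\lambda}. \tag{3}$$

*Proof.* We have $P_0=pQ_0+qQ_1$ and $P_1=qQ_0+pQ_1$. The definition of $t$ gives $e^t=(pe^\eta-q)/(p-qe^\eta)$ and $p-qe^\eta=\tau/(p+qe^t)$. Hence $P_0-e^\eta P_1=(p-qe^\eta)(Q_0-e^tQ_1)$, which proves (2). If $A^0$ is empty, node $i$ has out-degree zero with $Q_0$-probability $p^m\ge e^{-4\lambda}$ and with $Q_1$-probability zero. This proves (3). ∎

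By (3), there is no gain when $\delta=0$, and $\delta_n(\eta)$ stays bounded away from zero for fixed $\eta$ if $nq$ stays bounded as $n\to\infty$.

Complementing both graphs replaces $\boldsymbol d'$ by $(n-1)\mathbf 1-\boldsymbol d'$ in law and exchanges their roles. It therefore suffices to estimate $H(t)$ for an arbitrary $A^0$.

## 4 Privacy properties of the flipped bi-degree sequence

The proofs rest on the identity $\Delta_{il}+\Delta_{kj}=\Delta_{ij}+\Delta_{kl}$. It shows that the edge $i\to j$ can be exchanged for the edges $i\to l$ and $k\to j$, provided the rest of the graph absorbs the shift $\Delta_{kl}$. We absorb this shift along random alternating paths, whose analysis uses only that each flipped entry takes either value with probability at least $q$. A Latin square arrangement gives order $\lambda$ pairs $(k,l)$ disjoint supplies of paths. Averaging over these pairs makes the contribution of the rest of the graph to the privacy loss of order $1/\lambda$, with Poisson-type tails. Row $i$ and column $j$ contribute order $\lambda^{-1/2}$.

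Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and put
$$\psi(x)=\int_x^\infty\bar\Phi(y)\,dy=\varphi(x)-x\bar\Phi(x).$$

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. If $\lambda\ge C$ and $0\le x\le c\sqrt\lambda$, then every pair of neighboring graphs satisfies*
$$\left|\log\frac{\delta(\mu x;A^0,A^1)}{\mu\,\psi(x)}\right|\le \frac{C\,(x+\sqrt{\log\lambda})^3}{\sqrt\lambda}.$$

**Remark 1.** Adding independent $N(0,2/\mu^2)$ noise to the true degrees gives the profile $\bar\Phi(x-\mu/2)-e^{\mu x}\bar\Phi(x+\mu/2)$ at $\eta=\mu x$ [Balle and Wang (2018)]. This is $(1+o(1))\mu\psi(x)$ when $\mu(1+x)\to0$. Given $A$, each coordinate of $\tilde{\boldsymbol d}$ has variance $\{(n-1)/(n-2)\}\,2/\mu^2$. Thus the two mechanisms have asymptotically equal variances, and asymptotically equal profiles for $x=o(\lambda^{1/6})$.

**Remark 2.** Fix $\epsilon$ and let $\delta=n^{-a}$ with $a>1/2$. By Theorem 1, the least $\eta$ for which $\boldsymbol d'$ is $(\eta,\delta)$-edge DP is
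$$(4+o(1))\sinh(\epsilon/2)\sqrt{(a-1/2)\log n/n}.$$

The Gaussian approximation fails when $x$ has order $\sqrt\lambda$, which is the relevant range for a fixed target $\eta$. For this range, define
$$g_p(s)=\int_0^s\frac{ue^{-u}}{(p+qe^{-u})^2}\,du,\qquad J_p(t)=\min_{0\le s\le t}\{g_p(s)+g_p(t-s)\}.$$

**Theorem 2.** *Fix $t_0>0$. As $\lambda\to\infty$,*
$$\delta_n(\eta)=\tau\exp\{-\lambda J_p(t(\eta))+o(\lambda)\},$$
*uniformly over $\epsilon>0$ and $0\le\eta<\epsilon$ with $t(\eta)\le t_0$. The exponent is attained by the empty graph and a graph with one edge.*

Write $g(s)=1-(1+s)e^{-s}$ and $J$ for the limits of $g_p$ and $J_p$ as $p\to1$.

**Corollary 1.** *Fix $\eta>0$, and let $\delta\to0$ with $\log(1/\delta)=o(n)$. The least flipping probability for which Algorithm 1 is $(\eta,\delta)$-edge DP is*
$$q^*=(1+o(1))\frac{\log(1/\delta)}{nJ(\eta)}.$$
*Moreover,*
$$J(\eta)=\begin{cases}2-(2+\eta)e^{-\eta/2},&\eta\le2,\\[2pt] g\big(\eta(1+z)/2\big)+g\big(\eta(1-z)/2\big),&\eta>2,\end{cases}$$
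*where $z$ is the positive root of $z=\tanh(\eta z/2)$.*

**Remark 3.** The lower bounds in both theorems use only $d_i'^{+}$ and $d_j'^{-}$. At the stated precision, the other $2n-2$ degrees give an attacker no advantage. For $\eta\le2$, the most likely privacy failure has these two degrees equally atypical. For $\eta>2$, one endpoint supplies the larger part of the evidence.

**Remark 4.** Theorems 1 and 2 and Corollary 1 hold, with the same constants, for the degree sequence of a flipped undirected graph. In the proofs, read entries as unordered pairs and $\Delta_{kl}$ as the sum of the $k$th and $l$th unit vectors. All sets of entries that the proofs require to be disjoint remain disjoint as sets of unordered pairs.

## 5 Comparison to output perturbation

For $\delta=n^{-a}$, Corollary 1 permits $q$ of order $\log n/n$. The local budget then diverges, a case outside the estimation theory of Sun et al. (2025). The next theorem covers it. Let $\tilde v_{k,k}$, $1\le k\le 2n$, be the variance of the $k$th coordinate of $\boldsymbol d$ under the true parameter $\boldsymbol\theta^*$.

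**Theorem 3.** *Suppose that $A$ follows the $p_0$ model with $\max_{i,j}|\alpha_i^*+\beta_j^*-\log\rho_n|=O(1)$, where $\rho_n\le1$ and $n\rho_n/\log^2n\to\infty$. Let $q=O(\log n/n)$. With probability tending to one, $\widehat{\boldsymbol\theta}_{in}$ and $\widehat{\boldsymbol\theta}_{mle}$ exist and are unique, and*
$$\|\widehat{\boldsymbol\theta}_{in}-\widehat{\boldsymbol\theta}_{mle}\|_\infty=O_p\Big(\frac{\log n}{n\rho_n}\Big)=o_p\big((n\rho_n)^{-1/2}\big).$$
*For either estimator, any fixed number of free coordinates are asymptotically normal about their true values. Their covariance is the corresponding block of*
$$\operatorname{diag}(1/\tilde v_{1,1},\dots,1/\tilde v_{2n-1,2n-1})+\boldsymbol s\boldsymbol s^\top/\tilde v_{2n,2n},\qquad \boldsymbol s=(\mathbf 1_n^\top,-\mathbf 1_{n-1}^\top)^\top .$$

Table 1 compares three releases at the same fixed level $\eta$.

**Table 1.** Releases of the bi-degree sequence.

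| | Discrete Laplace | Flipping with $\epsilon=\eta$ | Flipping with $q=q^*$ |
|---|---|---|---|
| Guarantee for the sequence | $(\eta,0)$ | $(\eta,0)$ | $(\eta,n^{-a})$ |
| Noise variance per degree | $\dfrac{1}{2\sinh^2(\eta/4)}$ | $\dfrac{n-1}{4\sinh^2(\eta/2)}$ | $(1+o(1))\dfrac{a\log n}{J(\eta)}$ |
| Always graphical | no | yes | yes |
| Guarantee also covers $A'$ | not applicable | yes | no |

The Laplace mechanism still has the smallest noise. However, when only the sequence is released and a polynomially small $\delta$ is accepted, the variance of flipping falls from order $n$ to order $\log n$. By Theorem 3, this removes its first-order loss of efficiency, and the output needs no denoising to be graphical.

## 6 Numerical illustration

Table 2 evaluates the formulas of Corollary 1; it is not a simulation. The row $1/J(\eta)$ gives the asymptotic expected number of flips per row of $A$ for each unit of $\log(1/\delta)$. The last row gives the larger endpoint's share of the privacy loss in the most likely failure.

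**Table 2.** The sharp calibration constant.

| $\eta$ | 0.5 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $J(\eta)$ | 0.053 | 0.180 | 0.528 | 0.786 | 0.905 |
| $1/J(\eta)$ | 18.87 | 5.54 | 1.89 | 1.27 | 1.10 |
| Larger share | 0.50 | 0.50 | 0.50 | 0.93 | 0.98 |

For $\eta=1$, about $5.54\log(1/\delta)$ flips per row are asymptotically necessary and sufficient. Setting $\epsilon=1$ instead produces about $0.27n$ flips per row.

## 7 Discussion

Reusing one flipped matrix for both out-degrees and in-degrees leaks, to leading order, only what the two endpoint degrees leak. This gives the Gaussian profile, the exact tail exponent, and a calibration under which flipping loses no first-order efficiency in the $p_0$ model.

Three limitations remain. First, the leading constants are sharp, but we have not optimized those in the error terms, so the theorems are not numerical certificates for small networks. Second, when $nq$ is bounded we have the lower bound (3) but no limiting profile. Third, we assume independent flips. The pairwise mechanism of Sun et al. (2025) can correlate the two directions of a dyad, and its profile may then depend on the reciprocity of the input graph.

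## References

Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* 36, 1726–1757.

Balle, B., Barthe, G. and Gaboardi, M. (2018). Privacy amplification by subsampling: tight analyses via couplings and divergences. *NeurIPS*.

Balle, B. and Wang, Y.-X. (2018). Improving the Gaussian mechanism for differential privacy: analytical calibration and optimal denoising. *ICML*.

Barker, A. A. (1965). Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Aust. J. Phys.* 18, 119–133.

Barvinok, A. and Hartigan, J. A. (2013). The number of graphs and a random graph with a given degree sequence. *Random Structures Algorithms* 42, 301–348.

Benjamini, I., Pemantle, R. and Peres, Y. (1998). Unpredictable paths and percolation. *Ann. Probab.* 26, 1198–1211.

Bonawitz, K. et al. (2017). Practical secure aggregation for privacy-preserving machine learning. *ACM CCS*.

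Chang, J., Hu, Q., Kolaczyk, E. D., Yao, Q. and Yi, F. (2024). Edge differentially private estimation in the β-model via jittering and method of moments. *Ann. Statist.* 52, 708–728.

Cheu, A., Smith, A., Ullman, J., Zeber, D. and Zhilyaev, M. (2019). Distributed differential privacy via shuffling. *EUROCRYPT*.

Cohen-Addad, V., Epasto, A., Kaplan, H., Komlós, H. and Lattanzi, S. (2026). An efficient private algorithm for community detection. arXiv:2606.14540.

Erlingsson, Ú., Feldman, V., Mironov, I., Raghunathan, A., Talwar, K. and Thakurta, A. (2019). Amplification by shuffling: from local to central differential privacy via anonymity. *SODA*.

Feldman, V., McMillan, A. and Talwar, K. (2021). Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. *FOCS*.

Feller, W. (1943). Generalization of a probability limit theorem of Cramér. *Trans. Amer. Math. Soc.* 54, 361–372.

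Karwa, V., Krivitsky, P. N. and Slavković, A. B. (2017). Sharing social network data: differentially private estimation of exponential family random-graph models. *J. R. Stat. Soc. C* 66, 481–500.

Karwa, V. and Slavković, A. (2016). Inference using noisy degrees: differentially private β-model and synthetic graphs. *Ann. Statist.* 44, 87–112.

Liebenau, A. and Wormald, N. (2023). Asymptotic enumeration of digraphs and bipartite graphs by degree sequence. *Random Structures Algorithms* 62. arXiv:2006.15797.

Shvets, A. (2026a). Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029.

Shvets, A. (2026b). Minimax binary counting under shuffle privacy: Poisson limits and randomized-response optimality. arXiv:2603.10073.

Sun, X., Yan, T. and Jiang, B. (2025). Inference in the $p_0$ model for directed networks under local differential privacy. arXiv:2512.21700.

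Takagi, S. and Liew, S. P. (2026). Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154.

Yan, T. (2021). Directed networks with a differentially private bi-degree sequence. *Statist. Sinica* 31, 2031–2050.

Yan, T., Leng, C. and Zhu, J. (2016). Asymptotics in directed exponential random graph models with an increasing bi-degree sequence. *Ann. Statist.* 44, 31–57.

## Supplementary Material

In Sections S.1–S.5 the input graph is fixed. The entries of $A'$ are then independent Bernoulli variables with means in $\{q,p\}$. For a set $\mathcal E$ of entries, write $W_{\mathcal E}=\sum_{(k,l)\in\mathcal E}a'_{k,l}\Delta_{kl}$. The letter $f$ denotes an arbitrary real function on $\mathbb Z^{2n}$.

### S.1 Alternating paths

The first lemma uses the second-moment method for random paths, as in Benjamini et al. (1998) and Arias-Castro et al. (2008).

**Lemma 2.** *Let $R,R'$ be disjoint node sets of size $M\ge4/q$, and let $k,l\notin R\cup R'$, possibly with $k=l$. Put*
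$$\mathcal E=\mathcal E(k,l,R,R')=(\{k\}\times R')\cup(R\times R')\cup(R\times\{l\}).$$
*There are nonnegative functions $L^\pm$ of the entries in $\mathcal E$ such that $\mathbb EL^\pm=1$, $\mathbb E(L^\pm)^2\le C$ and*
$$\mathbb E[L^+f(W_{\mathcal E})]=\mathbb E[L^-f(W_{\mathcal E}+\Delta_{kl})]. \tag{S1}$$

*Proof.* Let $\ell=\lceil\log_4M\rceil$. Since $M\ge8$, we have $\ell\le M/2$ and $\ell^2\le M$. Choose distinct $b_1,\dots,b_\ell\in R$ and distinct $b'_1,\dots,b'_\ell\in R'$ uniformly at random. Let $\pi$ be the path of $2\ell+1$ entries
$$(k,b_1'),\ (b_1,b_1'),\ (b_1,b_2'),\ (b_2,b_2'),\ \dots,\ (b_\ell,b_\ell'),\ (b_\ell,l).$$
Let $B_\pi^+$ be the event that these entries read $1,0,1,\dots,1$, and $B_\pi^-$ the event that they read $0,1,0,\dots,0$. The bi-degree sequence of the first pattern exceeds that of the second by $\Delta_{kl}$. Hence
$$L^\pm=\mathbb E_\pi\big[\mathbf 1_{B_\pi^\pm}/\mathbb P(B_\pi^\pm)\big]$$
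have mean one and satisfy (S1).

For an independent copy $\pi'$ of $\pi$,
$$\mathbb E(L^\pm)^2\le\mathbb E_{\pi,\pi'}\,q^{-|\pi\cap\pi'|}\le\max_\pi\sum_{\Gamma\subseteq\pi}q^{-|\Gamma|}\,\mathbb P(\Gamma\subseteq\pi').$$
Split a proper subset $\Gamma$ of $\pi$ into maximal runs of consecutive entries. Call a run free if it contains neither the first nor the last entry of $\pi$. If there are $u$ free runs, then $\Gamma$ touches exactly $|\Gamma|+u$ nodes of $R\cup R'$.

A run that is not free has a forced position in $\pi'$. A free run has at most $2\ell$ possible positions, because the position of its first entry determines the rest. Given nodes occupy given positions with probability at most $2/M$ per node. The term for $\Gamma$ is therefore at most
$$q^{-|\Gamma|}(2\ell)^u(2/M)^{|\Gamma|+u}\le2^{-|\Gamma|}(4\ell/M)^u.$$
Sum over the lengths of the initial and final runs, and over the starting points and lengths of the free runs. The proper subsets contribute at most
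$$4\sum_{u\ge0}\frac{(8\ell^2/M)^u}{u!}\le4e^8.$$
The term $\Gamma=\pi$ is at most $q^{-2\ell-1}(2/M)^{2\ell}\le4^{-\ell}/q\le1$. ∎

### S.2 Absorbing many shifts at once

Let $I=\{1,\dots,n\}\setminus\{i,j\}$, so that $|I|=m$. Let $Z$ be the restriction of $A'$ to $I\times I$, and let $W$ be its contribution to the bi-degree sequence.

**Lemma 3.** *Let $r$ be an integer with $1\le r\le mq/30$. There are functions $\xi_{kl}^\pm=\xi_{kl}^\pm(Z)\in[-1,1]$, $k,l\in I$, such that*
$$\mathbb E[(1+\xi_{kl}^+)f(W+\Delta_{kl})]=\mathbb E[(1+\xi_{kl}^-)f(W)]. \tag{S2}$$
*Moreover, for all probability vectors $u,v$ on $I$ with entries at most $1/r$, and all $z\ge0$,*
$$\mathbb E\exp\Big\{zr\Big|\sum_{k,l}u_lv_k\xi_{kl}^\pm\Big|\Big\}\le2\exp(Ce^{3z}). \tag{S3}$$

*Proof.* **Step 1: a single shift.** Choose $6r$ disjoint blocks in $I$, each of size $M=\lfloor m/(6r)\rfloor\ge4/q$. Divide them into three groups, and label the blocks of each group $R_b,R_b'$, $b\in\mathbb Z_r$. Assign to $(k,l)$ the first group whose blocks contain neither $k$ nor $l$. Using that group, define
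$$\mathcal E_{kls}=\bigcup_{b\in\mathbb Z_r}\mathcal E(k,l,R_b,R'_{b+s}),\qquad s\in\mathbb Z_r.$$
The $r$ sets in this union are disjoint. Averaging the functions of Lemma 2 over them gives $\bar L^\pm$ with mean one and variance at most $C/r$, satisfying (S1) for $\mathcal E_{kls}$.

Let $F$ be the mass function of $W_{kls}:=W_{\mathcal E_{kls}}$, and put $G(w)=F(w+\Delta_{kl})$. Let $F^\pm$ be the mass function of $W_{kls}$ under the weight $\bar L^\pm$. By Jensen's inequality,
$$\|\sqrt{F^\pm}-\sqrt F\|_2^2\le\mathbb E\big(\mathbb E[\bar L^\pm\mid W_{kls}]-1\big)^2\le C/r.$$
By (S1), $F^+(w+\Delta_{kl})=F^-(w)$. The triangle inequality therefore gives
$$\chi:=\sum_w\frac{(G(w)-F(w))^2}{G(w)+F(w)}\le2\|\sqrt G-\sqrt F\|_2^2\le C/r,$$
with the convention $0/0=0$.

**Step 2: bounded weights.** We use the acceptance weights of Barker (1965). Put $\zeta=(G-F)/(G+F)$ and
$$\xi_{kls}^+=\zeta(W_{kls}),\qquad \xi_{kls}^-=-\zeta(W_{kls}-\Delta_{kl}),\qquad \xi_{kl}^\pm=\frac1r\sum_s\xi_{kls}^\pm.$$
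The variable $W_{kls}-\Delta_{kl}$ has mass function $G$, and $F(1+\zeta)=G(1-\zeta)$. Since $W-W_{kls}$ is independent of $W_{kls}$, identity (S2) holds for each $s$, and hence for the average.

Also $\mathbb E\xi_{kls}^\pm=-\chi/2$ and $\mathbb E(\xi_{kls}^\pm)^2\le\chi$. For $|\xi|\le1$ and real $y$, we have $e^{y\xi}\le1+y\xi+\xi^2(e^{|y|}-1-|y|)$. Thus
$$\mathbb E\exp(y\xi_{kls}^\pm)\le\exp(Ce^{|y|}/r). \tag{S4}$$

**Step 3: concentration.** Each of $u,v$ is a convex combination of uniform distributions on $r$-element sets. The product of two such uniform distributions is an average of uniform distributions on perfect matchings between the two sets. By convexity, it suffices to bound $\mathbb E\exp(y\sum_{a\in\mathbb Z_r}\xi^\pm_{k_al_a})$ for $|y|=z$, where the $k_a$ are distinct and the $l_a$ are distinct.

This sum is the average over $s\in\mathbb Z_r$ of $\sum_a\xi^\pm_{k_a,l_a,s+a}$, so by convexity we may also fix $s$. Among the indices $a$ assigned to one group, the sets $\mathcal E_{k_a,l_a,s+a}$ are disjoint. Indeed, their shifts differ, their nodes $k_a$ differ, their nodes $l_a$ differ, and all these nodes lie outside the group. The corresponding summands are therefore independent. Hölder's inequality over the three groups and (S4) give the bound $\exp(Ce^{3z})$. Adding the bounds for $y=z$ and $y=-z$ proves (S3). ∎

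### S.3 The privacy loss

For $k,l\in I$, put $X_l=a'_{i,l}$ and $Y_k=a'_{k,j}$. Define
$$u_l^+=\frac{X_l}{\mathbb EX_l},\qquad u_l^-=\frac{1-X_l}{1-\mathbb EX_l},\qquad U^\pm=\frac1m\sum_{l\in I}u_l^\pm,$$
and define $v_k^\pm,V^\pm$ in the same way from the $Y_k$. Each $u_l^\pm$ and $v_k^\pm$ lies in $[0,1/q]$, has mean one, and has variance at most $1/q$. The arrays $X$, $Y$ and $Z$ are independent.

For $0<\kappa\le1/30$, let $\mathcal K$ be the event that $U^+,U^-,V^+,V^-$ are all at least $\kappa$. On $\mathcal K$, put
$$\Lambda=\log(U^-/U^+)+\log(V^-/V^+).$$
The next lemma is a weighted form of the switching method from graph enumeration. It allows $\Lambda$ to stand in for the privacy loss.

**Lemma 4.** *Let $1/(\kappa\lambda)\le\gamma\le1/2$. There is an event $\mathcal G_\gamma\subseteq\mathcal K$ with*
$$\mathbb P(\mathcal K\setminus\mathcal G_\gamma)\le4\exp(Ce^{3z}-z\kappa\lambda\gamma/2)\quad\text{for all }z\ge0, \tag{S5}$$
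*such that, for every event $\mathcal G\subseteq\mathcal G_\gamma$ and every set $S$,*
$$Q_1(S)\ge\mathbb E[e^{-\Lambda-5\gamma};D\in S,\mathcal G]-2\mathbb P(\mathcal G^c), \tag{S6}$$
$$Q_1(S)\le\mathbb E[e^{-\Lambda+5\gamma};D\in S,\mathcal G]+12\kappa^{-2}\mathbb P(\mathcal G^c)^{1/2}. \tag{S7}$$

*Proof.* Apply Lemma 3 with $r=\lfloor\kappa mq\rfloor\ge\kappa\lambda/2$. Let $U_l^-$ be the value of $U^-$ after $X_l$ is reset to zero, and define $V_k^-$ similarly. Put
$$N^\pm=\frac1{m^2}\sum_{k,l\in I}\frac{u_l^\pm v_k^\pm(1+\xi_{kl}^\pm)}{(U_l^-\vee\kappa)(V_k^-\vee\kappa)}.$$
We claim that
$$\mathbb E[N^+f(D)]=\mathbb E[N^-f(D+\Delta_{ij})]. \tag{S8}$$

Fix $k,l$ and condition on all entries except $X_l$, $Y_k$ and $Z$. The denominator is then constant, and $D=D_0+X_l\Delta_{il}+Y_k\Delta_{kj}+W$ for a constant $D_0$. Weighting by $u_l^+v_k^+$ conditions on $X_l=Y_k=1$, and weighting by $u_l^-v_k^-$ conditions on $X_l=Y_k=0$. Since $\Delta_{il}+\Delta_{kj}=\Delta_{ij}+\Delta_{kl}$, the numerators on the two sides of (S8) contribute
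$$\mathbb E[(1+\xi_{kl}^+)f(D_0+\Delta_{ij}+W+\Delta_{kl})]\quad\text{and}\quad\mathbb E[(1+\xi_{kl}^-)f(D_0+\Delta_{ij}+W)].$$
These agree by (S2), which proves the claim.

On $\mathcal K$, define
$$\Xi^\pm=\sum_{k,l}\frac{u_l^\pm}{mU^\pm}\,\frac{v_k^\pm}{mV^\pm}\,\xi_{kl}^\pm,\qquad \mathcal G_\gamma=\mathcal K\cap\{|\Xi^+|\le\gamma,\ |\Xi^-|\le\gamma\}.$$
The weights here are probability vectors with entries at most $1/(\kappa mq)\le1/r$. Conditionally on $X$ and $Y$, (S3) and Markov's inequality give (S5).

We have $U_l^-=U^-$ whenever $u_l^-\ne0$, and in all cases $0\le U_l^--U^-\le1/(mq)\le\kappa\gamma$. The same holds for $V$. Therefore, on $\mathcal G_\gamma$,
$$e^{-2\gamma}\le N^-=1+\Xi^-\le e^\gamma,\qquad e^{-\Lambda-4\gamma}\le N^+\le e^{-\Lambda+\gamma}.$$
Everywhere, $0\le N^-\le2$ and $0\le N^+\le2U^+V^+/\kappa^2$. The latter bound gives $\{\mathbb E(N^+)^2\}^{1/2}\le4/\kappa^2$.

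Take $f=\mathbf 1_S$ in (S8). Then
$$\mathbb E[e^{-\Lambda-4\gamma};D\in S,\mathcal G]\le\mathbb E[N^-;D+\Delta_{ij}\in S]\le e^\gamma Q_1(S)+2\mathbb P(\mathcal G^c),$$
which gives (S6). Similarly,
$$Q_1(S)\le e^{2\gamma}\mathbb E[N^+;D\in S]+\mathbb P(\mathcal G^c).$$
Split this expectation over $\mathcal G$ and $\mathcal G^c$, and apply the Cauchy–Schwarz inequality to the second part. This gives (S7). ∎

By (S6), for every $t\ge0$,
$$H(t)\le\mathbb E[(1-e^{t-\Lambda-5\gamma})_+;\mathcal G]+3e^t\,\mathbb P(\mathcal G^c). \tag{S9}$$

### S.4 Proof of Theorem 1

We use the following form of Cramér's theorem [Feller (1943)]; its range $|y|\le1$ follows from the Berry–Esseen theorem. Let $T$ have variance one and be a sum of independent centered variables bounded in absolute value by $B\le c$. Then
$$\mathbb P(T>y)=\bar\Phi(y)\exp\{O(B(1+|y|^3))\},\qquad -1\le y\le c/B, \tag{S10}$$
with absolute constants.

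Put $\nu=\sqrt{2/\lambda}$ and $w=x+\sqrt{\log\lambda}$. By the choice of the constants in the theorem, we may assume that $w$ is sufficiently large and $w/\sqrt\lambda$ is sufficiently small. Then $\mu x<\epsilon$. For $t=t(\mu x)$, Taylor expansion gives
$$t\le1,\qquad t=\nu x+O(w^2/\lambda),\qquad p+qe^t=\exp\{O(w/\sqrt\lambda)\}.$$
Since $\mu=\tau\nu$, by (2) it suffices to prove
$$H(t)=\nu\psi(x)\exp\{O(w^3/\sqrt\lambda)\}. \tag{S11}$$

Define
$$T=-\frac1{\sqrt{2\lambda}}\Big\{\sum_l(X_l-\mathbb EX_l)+\sum_k(Y_k-\mathbb EY_k)\Big\}.$$
This variable has variance one. It is a function of $D$, because $\sum_lX_l$ and $\sum_kY_k$ are coordinates of $D$. From $u_l^+-u_l^-=(X_l-\mathbb EX_l)/(pq)$ we obtain
$$(U^--U^+)+(V^--V^+)=\nu T.$$

By Bernstein's inequality, all four averages lie within $Cw/\sqrt\lambda\le1/2$ of one, except with probability $e^{-20w^2}$. Apply Lemma 4 with $\kappa=1/30$, $z=1$ and $\gamma=Cw^2/\lambda$ for a large enough $C$. Intersecting the two events and expanding the logarithms, we obtain $\mathcal G\subseteq\mathcal G_\gamma$ with
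$$\mathbb P(\mathcal G^c)\le e^{-18w^2},\qquad |\Lambda-\nu T|\le Cw^2/\lambda\ \text{ on }\mathcal G.$$

Choose $b=Cw^2/\sqrt\lambda$ so that $|\Lambda-\nu T|+5\gamma+|t-\nu x|\le\nu b$ on $\mathcal G$. Put $K(y)=\mathbb E(1-e^{\nu(y-T)})_+$. Inequality (S9) gives the upper bound below, and (S7) with $S=\{T>x+b\}$ gives the lower bound:
$$K(x+b)-Ce^{-9w^2}\le H(t)\le K(x-b)+Ce^{-9w^2}. \tag{S12}$$

Both points $x\pm b$ lie in $[-1,2w]$. Indeed, $b\le x$ if $x\ge\sqrt{\log\lambda}$, and $b\le1$ otherwise. For $y\in[-1,2w]$, write
$$K(y)=\nu\int_y^\infty e^{-\nu(s-y)}\,\mathbb P(T>s)\,ds.$$
For $s\le6w$, the integrand equals $\bar\Phi(s)\exp\{O(w^3/\sqrt\lambda)\}$ by (S10). The range $s>6w$ contributes at most $\mathbb P(T>6w)\le e^{-9w^2}$, by Bernstein's inequality. Since $\psi(6w)\le e^{-18w^2}$,
$$K(y)=\nu\psi(y)\exp\{O(w^3/\sqrt\lambda)\}+O(e^{-9w^2}).$$

We have $\nu\ge e^{-w^2/2}$ and $\psi(y)\ge\psi(2w)\ge e^{-3w^2}$, so the main term is at least $e^{-4w^2}$. The additive errors here and in (S12) are thus relative errors of size $O(e^{-5w^2})=O(1/\lambda)$. Finally, $|(\log\psi)'(y)|\le C(1+|y|)$, so $\psi(x\pm b)=\psi(x)\exp\{O(w^3/\sqrt\lambda)\}$. This proves (S11) for every $A^0$. The other direction of the profile follows by complementation. ∎

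### S.5 Proofs of Theorem 2 and Corollary 1

Put $q_s=qe^{-s}/(p+qe^{-s})$, and let $\mathrm{KL}$ denote the divergence between Bernoulli laws. Differentiation shows that
$$\mathrm{KL}(q_s\|q)=-sq_s-\log(p+qe^{-s})=pq\,g_p(s). \tag{S13}$$
Also $0\le g_p'\le2$. The next lemma shows that no row has a worse exponent than an empty one.

**Lemma 5.** *For every input graph and every $s\ge0$, each of the events $\{U^+\le e^{-s}\}$, $\{U^-\le e^{-s}\}$ and $\{U^+\le e^{-s}U^-\}$ has probability at most $e^{-\lambda g_p(s)}$. The same holds for $V^\pm$.*

*Proof.* The variable $qu_l^\pm$ lies in $[0,1]$ and has mean $q$. By convexity, $\mathbb Ee^{-squ_l^\pm}\le p+qe^{-s}$. Markov's inequality, $qe^{-s}\le q_s$ and (S13) give the first two bounds.

For the third, put
$$\Psi(y)=\log(p+qe^y)-qy,\qquad z=\frac{spq}{p+qe^{-s}},\qquad \omega=\frac{q+pe^{-s}}{p+qe^{-s}}\le1.$$
Direct calculation gives
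$$\log\mathbb Ee^{-z(u_l^+-e^{-s}u_l^-)}=-z(1-e^{-s})+\begin{cases}\Psi(-s),&\mathbb EX_l=q,\\ \Psi(\omega s),&\mathbb EX_l=p.\end{cases}$$
For $0<y\le s$,
$$\frac{\Psi'(y)}{-\Psi'(-y)}=\frac{p+qe^{-y}}{q+pe^{-y}}\le\frac1\omega.$$
Integration gives $\omega\Psi(s)\le\Psi(-s)$, and convexity gives $\Psi(\omega s)\le\omega\Psi(s)$. In both cases the logarithmic moment is therefore at most
$$\Psi(-s)-z(1-e^{-s})=\log(p+qe^{-s})+sq_s=-pq\,g_p(s).$$
Sum over $l$ and apply Markov's inequality. ∎

*Upper bound in Theorem 2.* Let $t=t(\eta)\le t_0$ and $\kappa=\min(1/30,e^{-t_0})$. Fix $\gamma\in(0,1/2)$; implied constants may now depend on $t_0$ and $\gamma$. Lemma 5 gives
$$\mathbb P(\mathcal K^c)\le4e^{-\lambda g_p(t_0)}\le4e^{-\lambda J_p(t)}.$$
Taking $z=4t_0/(\kappa\gamma)$ in (S5) gives $\mathbb P(\mathcal K\setminus\mathcal G_\gamma)=O(e^{-2t_0\lambda})$. Since $J_p(t)\le2t_0$, (S9) yields
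$$H(t)\le\mathbb P(\Lambda>t-5\gamma,\ \mathcal K)+O(e^{-\lambda J_p(t)}).$$

On the event in this bound, truncate each of the two summands of $\Lambda$ to $[0,t]$ and round it down to a multiple of $\gamma$. The resulting values satisfy $s_1+s_2\ge t-7\gamma$. If $s_1>0$ then $U^+\le e^{-s_1}U^-$, and likewise for $s_2$ and $V^\pm$. By independence and Lemma 5, each such pair of values has probability at most
$$\exp[-\lambda\{g_p(s_1)+g_p(s_2)\}]\le\exp[-\lambda\{J_p(t)-14\gamma\}].$$
There are $O(1)$ pairs, so $H(t)=O(\exp[-\lambda\{J_p(t)-14\gamma\}])$.

*Lower bound in Theorem 2.* Let $A^0$ be empty, and let $s$ attain the minimum in $J_p(t)$. Then $\sum_lX_l$ and $\sum_kY_k$ are independent Binomial$(m,q)$ variables; denote their mass function by $B$. Let $S$ be the set of sequences in which the out-degree of $i$ is $a=\lfloor mq_{s+\gamma}\rfloor$ and the in-degree of $j$ is $b=\lfloor mq_{t-s}\rfloor$. Since
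$$\frac{B(a-1)}{B(a)}=\frac{ap}{(m-a+1)q}\le e^{-s-\gamma},\qquad \frac{B(b-1)}{B(b)}\le e^{-(t-s)},$$
we have $Q_1(S)\le e^{-t-\gamma}Q_0(S)$. Thus $H(t)\ge(1-e^{-\gamma})B(a)B(b)$.

Both $a$ and $b$ have order $\lambda$ and are at most $m/2$. Stirling's formula and (S13) give
$$\log\{B(a)B(b)\}=-\lambda\{g_p(s+\gamma)+g_p(t-s)\}+O(\log\lambda)\ge-\lambda\{J_p(t)+2\gamma\}-O(\log\lambda).$$

Both bounds are uniform in $p$ and in $t\le t_0$, and $\gamma$ is arbitrary. Since $1\le p+qe^t\le e^{t_0}$, equation (2) completes the proof. ∎

*Proof of Corollary 1.* If $q\to0$ and $\eta$ is fixed, then $\tau\to1$, $\lambda\sim nq$ and $J_p(t(\eta))\to J(\eta)>0$. Fix $\gamma\in(0,1)$ and put $q_0=\log(1/\delta)/\{nJ(\eta)\}$.

By Theorem 2, $q=(1+\gamma)q_0$ meets the target for large $n$. Conversely, suppose $q\le(1-\gamma)q_0$. Along any subsequence with $\lambda\to\infty$, Theorem 2 gives $\delta_n(\eta)>\delta$ eventually. Along any subsequence with $\lambda$ bounded, (3) gives the same conclusion. Hence $q^*\sim q_0$.

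To compute $J$, write $s=\eta(1+z)/2$ with $0\le z\le1$. Since $g'(s)=se^{-s}$, the derivative of $g(s)+g(\eta-s)$ in $z$ has the sign of $\operatorname{artanh}z-\eta z/2$. The minimum is at $z=0$ if $\eta\le2$, and at the unique positive root otherwise. ∎

### S.6 Proof of Theorem 3

The diagonal approximation below follows the approach of Yan et al. (2016). Write $\rho=\rho_n$ and $w_{ij}=\operatorname{Var}(a_{i,j})\asymp\rho$. Constants may depend on those in the assumptions.

For $\boldsymbol h=(x,y)\in\mathbb R^{2n}$, put $|\boldsymbol h|=\max_{i,j}|x_i+y_j|$. If $y_n=0$, then $\|\boldsymbol h\|_\infty\le2|\boldsymbol h|$. Call a vector balanced if its two halves have equal sums. The Jacobian $\widetilde V$ of $\boldsymbol\theta\mapsto\mathbb E_{\boldsymbol\theta}\boldsymbol d$ at $\boldsymbol\theta^*$ is given by
$$(\widetilde V\boldsymbol h)_i=\sum_{j\ne i}w_{ij}(x_i+y_j),\qquad(\widetilde V\boldsymbol h)_{n+j}=\sum_{i\ne j}w_{ij}(x_i+y_j).$$

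**Step 1: an inverse bound.** Let $B=\|\widetilde V\boldsymbol h\|_\infty/(n\rho)$. Up to $O(B)$, each $x_i$ is a weighted average of the $-y_j$, $j\ne i$, with all weights at least $c/n$. The same is true with $x$ and $y$ exchanged. Any two of these weight vectors overlap in mass at least $c(n-2)/n$. Writing $\operatorname{osc}$ for maximum minus minimum, we obtain
$$\operatorname{osc}(x)\le(1-c')\operatorname{osc}(y)+CB,\qquad\operatorname{osc}(y)\le(1-c')\operatorname{osc}(x)+CB$$
for some $c'>0$. Both oscillations are therefore $O(B)$, and
$$|\boldsymbol h|\le C\|\widetilde V\boldsymbol h\|_\infty/(n\rho). \tag{S14}$$
By a dimension count, $\widetilde V$ maps $\{y_n=0\}$ bijectively onto the balanced vectors.

**Step 2: concentration.** Put $\boldsymbol e=\boldsymbol d-\mathbb E_{\boldsymbol\theta^*}\boldsymbol d$ and $h_k^0=e_k/\tilde v_{k,k}$. By Bernstein's inequality and a union bound, with probability tending to one,
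$$\|\boldsymbol e\|_\infty\le C\sqrt{n\rho\log n},\qquad\|\tilde{\boldsymbol d}-\boldsymbol d\|_\infty\le C\log n,\qquad\|\widetilde V\boldsymbol h^0-\boldsymbol e\|_\infty\le C\log n. \tag{S15}$$
The second bound uses $nq=O(\log n)$ and $\tau\to1$. For the third, the $i$th coordinate is $\sum_{j\ne i}w_{ij}e_{n+j}/\tilde v_{n+j,n+j}$. This is a sum of at most $n^2$ independent centered entries with coefficients $O(1/n)$. The last $n$ coordinates are handled in the same way.

**Step 3: solving the equations.** Put
$$\mathcal R(\boldsymbol h)=\mathbb E_{\boldsymbol\theta^*+\boldsymbol h}\boldsymbol d-\mathbb E_{\boldsymbol\theta^*}\boldsymbol d-\widetilde V\boldsymbol h,$$
which is balanced. The second derivative of the logistic function is $O(\rho)$ on the relevant range. Hence, for $|\boldsymbol h|,|\boldsymbol h'|\le1$,
$$\|\mathcal R(\boldsymbol h)-\mathcal R(\boldsymbol h')\|_\infty\le Cn\rho\max(|\boldsymbol h|,|\boldsymbol h'|)\,|\boldsymbol h-\boldsymbol h'|.$$
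By (S14) and (S15), the map
$$\boldsymbol h\mapsto\widetilde V^{-1}\{\boldsymbol e+\tilde{\boldsymbol d}-\boldsymbol d-\mathcal R(\boldsymbol h)\}$$
is a contraction of the ball $\{y_n=0,\ |\boldsymbol h|\le C\sqrt{\log n/(n\rho)}\}$ into itself. Its fixed point gives a solution $\widehat{\boldsymbol\theta}_{in}=\boldsymbol\theta^*+\boldsymbol h$ of (1). The solution is unique because the log-partition function is strictly convex on $\{\beta_n=0\}$.

At the fixed point, $\|\mathcal R(\boldsymbol h)\|_\infty=O(\log n)$. Thus $\|\widetilde V(\boldsymbol h-\boldsymbol h^0)\|_\infty=O(\log n)$, and (S14) gives, uniformly in $i$ and $j$,
$$\hat\alpha_i-\alpha_i^*=h_i^0+h_{2n}^0+O\Big(\frac{\log n}{n\rho}\Big),\qquad\hat\beta_j-\beta_j^*=h_{n+j}^0-h_{2n}^0+O\Big(\frac{\log n}{n\rho}\Big).$$
The same argument with $\tilde{\boldsymbol d}=\boldsymbol d$ gives the same expansion for the MLE. Subtraction proves the stated distance bound.

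Any fixed number of degrees share only boundedly many entries, and each has variance of order $n\rho\to\infty$. By Lyapunov's theorem, their standardized versions converge jointly to independent standard normal variables. The remainder above is $o((n\rho)^{-1/2})$, so the stated normal limit follows. ∎
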